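# AN ORDER BARRIER FOR DIVISION-FREE ORTHONORMAL LEARNING IN WIDE LAYERS

Claude

*Autonomous unpublished manuscript*

A learning equation $\dot{\mathbf M}=\mathbf B(\mathbf M)\mathbf M$ with skew-symmetric $\mathbf B$ keeps the connection matrix orthonormal, but its implementation by a truncated exponential series does not. This paper determines how small the loss can be made by any update that is a polynomial of degree $d$ in the weights, even one designed for the given equation and step size $\eta$. Let $\mathbf B$ be a polynomial of degree $k<d$ with norm at most one, and let the error of the step be at most a small fixed multiple of $\eta$. For small $\eta$, once the number of neurons exceeds a power of $1/\eta$, the least possible loss in the worst case over $\mathbf B$ is $\Theta(\eta^{2\lfloor (d-1)/k\rfloor})$. Thus the order of the truncated series can be about doubled, and no more. The barrier depends on width: with $p\ge3$ inputs and $\mathbf B$ even, an update whose degree is polynomial in $p$ has no loss at all. Conversely, for some quartic criteria on $q$ neurons, an accurate update without loss needs degree at least of order $(\eta^2q)^{1/3}/\log q$.

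*Keywords*: Orthonormal learning; Stiefel manifold; order barrier; polynomial maps; sums of squares.

## 1. Introduction

In Fiori's theory of learning on Lie group [10], a layer with $p$ inputs and $q$ neurons is trained by a differential equation that keeps its weight vectors orthonormal. Section 5.1 of that paper examines what survives in discrete time. Plain sampling loses orthonormality, while multiplication by a matrix exponential preserves it. If the exponential is replaced by a truncated series, the update needs only additions and multiplications, but orthonormality holds only approximately.

How much better than the truncated series can a division-free algorithm be? For updates $h(\eta\mathbf B)\mathbf M$, with $h$ a scalar polynomial, a comparison of coefficients gives the answer. A general algorithm, however, may exploit the way $\mathbf B$ depends on $\mathbf M$, together with the relations $\mathbf M^T\mathbf M=\mathbf I_q$. This freedom is substantial: Section 5 uses it to make Oja's subspace rule exactly orthonormal. The main result is that in wide layers, in the worst case, it does not improve the order at all.

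### 1.1. *Formalization of division-free learning*

Let $\mathrm{St}(p,q)=\{\mathbf M\in\mathbb R^{p\times q}\mid\mathbf M^T\mathbf M=\mathbf I_q\}$. For $k\ge1$, denote by $\mathcal B_k$ the class of *generators*: polynomial maps $\mathbf B:\mathbb R^{p\times q}\to\mathbf{so}(p)$ of degree at most $k$ such that $\|\mathbf B(\mathbf M)\|\le1$ whenever $\|\mathbf M\|\le1$. The norm bound fixes the unit of time.

An *algorithm* is any polynomial map $\Phi:\mathbb R^{p\times q}\to\mathbb R^{p\times q}$. Its coefficients may depend arbitrarily on $p$, $q$, $\mathbf B$ and the step size $\eta\in(0,1]$. It is *$\rho$-accurate* if

$$\|\Phi(\mathbf M)-\mathbf M-\eta\mathbf B(\mathbf M)\mathbf M\|\le\rho\eta\quad\text{on }\mathrm{St}(p,q).\tag{1}$$

Its *defect* is

$$\delta(\Phi)\stackrel{\rm def}{=}\max_{\mathbf M\in\mathrm{St}(p,q)}\|\Phi(\mathbf M)^T\Phi(\mathbf M)-\mathbf I_q\|,$$

and it is *exact* if $\delta(\Phi)=0$.

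For $d>k$, put $r=\lfloor(d-1)/k\rfloor$. Theorem 1 gives a $3\eta$-accurate algorithm of degree at most $d$ with defect at most $\eta^{2r}$. Theorem 2 gives the matching worst-case lower bound for sufficiently accurate algorithms in wide layers. Theorems 3–5 treat exact algorithms and gradient-based learning.

### 1.2. *Connections to other theories*

Ablin and Peyré [1] proved that no retraction on the orthogonal group is polynomial in the tangent vector. Their argument needs that vector to be a free variable, so it does not restrict the algorithms above. Polynomial maps on compact manifolds are in fact very flexible. Bochnak and Kucharz [5] proved approximation theorems for rational maps into homogeneous spaces, and Ref. 19 shows that every smooth self-map of an even-dimensional sphere is a limit of polynomial self-maps. These results concern a fixed manifold. We know of no earlier lower bound, growing with the dimension, on the degree needed for such an exact approximation.

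Several ingredients are borrowed.

- Theorem 1 uses Butterworth's polynomials [7]. Preserving a structure to higher order than the solution is the principle of pseudo-symplectic integration [3].
- The positive functionals in Lemma 2 are those of Grigoriev [13] and Schoenebeck [16].
- The norm estimate in Lemma 1 adapts the method of Kahn and Szemerédi [11, 8].
- The first step of Lemma 3 is a mixed-norm inequality of Littlewood's type [4], proved with the argument of Ref. 9.
- Random multilinear forms were used in a similar spirit to separate bounded polynomials from quantum algorithms [2].

The contribution here is to combine them into a lower bound with the exact exponent.

**Notation:** $\|\cdot\|$ is the spectral norm, $|\cdot|$ is the Euclidean norm or the cardinality, $\mathbf m_a$ is column $a$ of $\mathbf M$, and $\mathbf e_i$ is a coordinate vector. We write $\mathbf a\wedge\mathbf b=\mathbf a\mathbf b^T-\mathbf b\mathbf a^T$ and use $\triangle$ for symmetric difference. Unless otherwise stated, $C$ denotes a constant depending only on $k$, which may change between occurrences.

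## 2. General Results on Division-Free Learning

### 2.1. *Some useful inequalities*

A function on a cube $\{\pm1\}^V$ has a unique expansion $P(\sigma)=\sum_{F\subseteq V}\hat P(F)\sigma_F$, where $\sigma_F=\prod_{v\in F}\sigma_v$. Its degree is the degree of this expansion. The expectation $\mathbb E$ and the norms $\|P\|_1$, $\|P\|_2$ refer to the uniform measure. The following standard facts will be used.

- **(F1)** If a real polynomial $h$ of degree at most $D$ satisfies $|h|\le1$ on $[-1,1]$, then $|h'(0)|\le D$ and $|h'(1)|\le D^2$ (Bernstein and Markov; see Ref. 6).
- **(F2)** A function of degree at most $D$ on a cube satisfies $\|P\|_2\le e^D\|P\|_1$ (Ref. 14, Theorem 9.22).
- **(F3)** A sum of independent $[0,1]$-valued variables with total mean at most $\mu$ reaches $t>0$ with probability at most $(e\mu/t)^t$. For independent uniform signs $b_i$, the sum $\sum b_ia_i$ reaches $t$ with probability at most $\exp(-t^2/(2\sum a_i^2))$ [18].
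- **(F4)** There is a set $\mathcal N$ of at most $9^n$ unit vectors such that $\|\mathbf A\|\le2\max_{\mathbf u,\mathbf w\in\mathcal N}\mathbf u^T\mathbf A\mathbf w$ for every $n\times n$ matrix $\mathbf A$ [18].
- **(F5)** Real skew-symmetric matrices satisfy $\|\prod_\nu e^{\mathbf X_\nu}-e^{\sum_\nu\mathbf X_\nu}\|\le\frac12(\sum_\nu\|\mathbf X_\nu\|)^2$ [17].

### 2.2. *Improving the truncated series*

For the Taylor polynomial $T_r$ of the exponential, $T_r(s)T_r(-s)-1$ vanishes to order $r+1$ if $r$ is odd, and $r+2$ if $r$ is even. Other coefficients raise this order to $2r$. Define

$$h_r(s)\stackrel{\rm def}{=}\prod_{j=1}^r(1+\omega\lambda_js),\qquad\omega=\sin\frac{\pi}{2r},\qquad\lambda_j=e^{\mathrm i\pi(2j-r-1)/(2r)}.$$

For instance, $h_3(s)=1+s+s^2/2+s^3/8$.

**Theorem 1**

*For $\mathbf B\in\mathcal B_k$ and $r\ge1$, the algorithm $\Phi(\mathbf M)=h_r(\eta\mathbf B(\mathbf M))\mathbf M$ has degree at most $kr+1$, is $3\eta$-accurate, and has defect at most $(\omega\eta)^{2r}$.*

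**Proof**

The set of the $\lambda_j$ is closed under conjugation and has sum $1/\omega$. Hence $h_r$ is real and $h_r'(0)=1$. Since $r\omega\le\pi/2$, its coefficients are dominated by those of $e^{\pi s/2}$. The error in (1) is therefore at most $e^{\pi\eta/2}-1-\pi\eta/2\le3\eta^2$.

The numbers $\lambda_j^2$ are the $r$th roots of $(-1)^{r+1}$, so $h_r(-s)h_r(s)=1+(-1)^r(\omega s)^{2r}$. Substituting the skew-symmetric matrix $\eta\mathbf B$ gives the bound on the defect. □

## 3. Construction of a Hard Learning Problem

If the updated first column $\mathbf f$ has unit length, then $2\pm2\mathbf y^T\mathbf f=|\mathbf f\pm\mathbf y|^2$ for each unit vector $\mathbf y$. Consequently, a normalized linear functional that is nonnegative on squares of low degree cannot give $\mathbf y^T\mathbf f$ a large value. We construct a generator for which accuracy forces such a value. The size of the functional then measures how far $|\mathbf f|^2$ must be from one.

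### 3.1. *A random system of clauses*

Put $K=k+2$ and split $V=\{1,\dots,Kn\}$ into consecutive blocks $V_1,\dots,V_K$ of $n$ vertices. A *clause* is a set $S=\{S_1,\dots,S_K\}$ with $S_i\in V_i$. For a set $\mathcal C$ of clauses, its *boundary* $\partial\mathcal C$ consists of the vertices lying in an odd number of them.

A family $\mathcal E$ of clauses with signs $b_S=\pm1$ defines the matrix

$$\mathbf A(\sigma)\stackrel{\rm def}{=}\sum_{S\in\mathcal E}b_S\,\sigma_{S_3}\cdots\sigma_{S_K}\,\mathbf e_{S_2}\mathbf e_{S_1}^T,$$

which is supported on the rows $V_2$ and the columns $V_1$.

**Lemma 1**

*There is $C_0\ge1$, depending only on $k$, with the following property. Let $n,\Delta,J$ be positive integers and let $0<\beta\le k$. Suppose that*

$$2J\le n,\qquad\sum_{j=1}^{2J}j\theta^j\le\frac n{32},\qquad\text{where }\theta=e\,2^K\Delta\Big(\frac{2J}n\Big)^{(k-\beta)/2}.\tag{2}$$

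*Then there is a signed family $\mathcal E$ of distinct clauses such that:*

*(a) $|\mathcal E|\ge\Delta n/2$, and each vertex lies in at most $33K\Delta$ clauses;*

*(b) $|\partial\mathcal C|>\beta|\mathcal C|$ whenever $\mathcal C\subseteq\mathcal E$ and $1\le|\mathcal C|\le2J$;*

*(c) $\|\mathbf A(\sigma)\|\le C_0\sqrt\Delta$ for all $\sigma\in[-1,1]^V$.*

**Proof**

Draw a list of $\Delta n$ independent uniform clauses, distinguished for now by their positions in the list.

*Boundaries and degrees.* Call a set of $j$ clauses, $1\le j\le2J$, bad if its boundary has at most $\beta j$ vertices. Reveal its $Kj$ vertices one at a time. Each repeats an earlier one with conditional probability at most $j/n$, and $R$ repetitions leave at least $Kj-2R$ vertices that occur once. A bad set thus has $R\ge(K-\beta)j/2$. The expected number of bad sets of size $j$ is at most

$$(e\Delta n/j)^j\,2^{Kj}\,(j/n)^{(K-\beta)j/2}\le\theta^j.$$

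By (2), on average at most $n/32$ clauses lie in bad sets.

A given vertex of a given clause lies on average in at most $\Delta$ other clauses. Hence the clause has a vertex of degree above $33K\Delta$ with probability at most $1/32$. Delete these clauses and all clauses in bad sets. The expected number deleted is at most $\Delta n/16$. With probability at least $7/8$, the remaining family $\mathcal E$ satisfies (a) and (b). It has no duplicates, because two equal clauses form a bad set.

The next two estimates are proved for the original list and pass to $\mathcal E$.

*Light clauses.* For $\mathbf u,\mathbf w\in\mathcal N$, indexed by $V_2$ and $V_1$ respectively, put $a_S=u_{S_2}w_{S_1}$. Call $S$ light if $|a_S|\le\sqrt\Delta/n$, and heavy otherwise. The variables $(n^2/\Delta)a_S^2\,1_{\{S\text{ light}\}}$ lie in $[0,1]$ and have total mean at most $n$. By (F3), except with probability $81^n(e/9)^{9n}<1/100$, all pairs $\mathbf u,\mathbf w\in\mathcal N$ satisfy

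$$\sum_{S\text{ light}}a_S^2\le9\Delta/n.\tag{3}$$

*Clauses joining two sets.* Consider $I\subseteq V_2$ and $I'\subseteq V_1$ of sizes $2^a$ and $2^{a'}$. Let $i\le l$ be these two sizes in increasing order, and put

$$\xi=\sqrt{\Delta il}/n,\qquad\zeta=\sqrt{l/(\Delta i)}.$$

Then $l=n\xi\zeta$, and the number $N(I,I')$ of clauses meeting both sets has mean $n\xi^2$. Suppose that $\xi,\zeta\le1$. By (F3),

$$\Pr\big[N(I,I')\ge50n\xi(\sqrt\xi+\sqrt\zeta)\big]\le\exp\big[-25n\xi\sqrt\zeta\,(2+\log(1/\xi))\big]\le(en/l)^{-25l},$$

where the last step uses $\sqrt\zeta\log(1/\zeta)\le1$. There are at most $(en/l)^{2l}$ pairs of sets of these sizes, and at most $n^2$ pairs of sizes. The total failure probability is at most $n^2(en)^{-23}<1/100$.

If $\zeta>1$, property (a) gives instead $N(I,I')\le33K\Delta i=33Kn\xi/\zeta$ in $\mathcal E$.

We may therefore fix $\mathcal E$ satisfying (a), (b), (3) and, whenever $\xi\le1$,

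$$N(I,I')\le C\sqrt{\Delta2^{a+a'}}\;\psi_{aa'},\qquad\psi_{aa'}=\sqrt\xi+\min(\sqrt\zeta,1/\zeta).\tag{4}$$

Set $\psi_{aa'}=0$ when $\xi>1$. For fixed $a$, the number $\xi$ is geometric in $a'$, and $\zeta$ is geometric in $|a-a'|$. So the symmetric matrix $(\psi_{aa'})$ has row sums, and hence norm, bounded by an absolute constant.

*Heavy clauses.* Rank the entries of $\mathbf u$ by decreasing modulus. Let $I_a$ contain those with rank in $[2^a,2^{a+1})$, and write their largest modulus as $2^{-a/2}\alpha_a$. Then $|I_a|\le2^a$, $\alpha_a\le1$ and $\sum\alpha_a^2\le2$. Define $I'_{a'}$ and $\alpha'_{a'}$ in the same way from $\mathbf w$.

A heavy clause joining $I_a$ to $I'_{a'}$ forces $2^{-(a+a')/2}>\sqrt\Delta/n$, that is, $\xi<1$. Applying (4), with the sets enlarged if necessary, gives

$$\sum_{S\text{ heavy}}|a_S|\le C\sqrt\Delta\sum_{a,a'}\psi_{aa'}\alpha_a\alpha'_{a'}\le C\sqrt\Delta.$$

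*Signs.* Now choose the $b_S$ independently and uniformly. For fixed $\mathbf u,\mathbf w$ and $\sigma\in\{\pm1\}^V$, (3) and (F3) show that the light clauses contribute more than $\tau\sqrt\Delta$ to $\mathbf u^T\mathbf A(\sigma)\mathbf w$ with probability at most $e^{-\tau^2n/18}$. For $\tau$ large in terms of $k$, some choice of signs avoids this for all $81^n2^{Kn}$ triples. Fact (F4) gives (c) at the corners of the cube, and multilinearity extends it to the whole cube. □

### 3.2. *Functionals that are nonnegative on squares*

Fix a family as in Lemma 1, and put $b_{\mathcal C}=\prod_{S\in\mathcal C}b_S$. For a function $P$ on $\{\pm1\}^V$ define

$$\Lambda_j(P)\stackrel{\rm def}{=}\sum_{\mathcal C\subseteq\mathcal E,\ |\mathcal C|=j}b_{\mathcal C}\hat P(\partial\mathcal C),\qquad L_t(P)\stackrel{\rm def}{=}\sum_{j=0}^Jt^j\Lambda_j(P).$$

Since $\partial(\mathcal C\triangle\mathcal C')=\partial\mathcal C\triangle\partial\mathcal C'$, property (b) shows that *distinct sets of at most $J$ clauses have distinct boundaries*. In particular $L_t(1)=1$.

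**Lemma 2**

*If $J\ge2d/\beta$, then $L_t(Q^2)\ge0$ for every $t\in[-1,1]$ and every real $Q$ of degree at most $d$.*

**Proof**

For vertex sets of size at most $d$, write $F\sim F'$ if $F\triangle F'=\partial\mathcal C$ with $|\mathcal C|\le J$. This is an equivalence relation. Indeed, if $\mathcal C$ and $\mathcal C'$ witness $F\sim F'$ and $F'\sim F''$, then $\mathcal C\triangle\mathcal C'$ has at most $2J$ clauses and a boundary of size at most $2d$. By (b), it has at most $J$ clauses.

Choose a representative in each class, and let $\mathcal C_F$ link $F$ to its representative. For $F\sim F'$, the unique witness is $\mathcal C_F\triangle\mathcal C_{F'}$. Therefore

$$L_1(Q^2)=\sum_{\text{classes}}\Big(\sum_{F\text{ in the class}}b_{\mathcal C_F}\hat Q(F)\Big)^2\ge0.$$

This argument holds for every choice of signs. Multiply the $b_S$ by independent random signs of mean $t$. The average of the resulting functionals $L_1$ is $L_t$. □

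### 3.3. *Size of the functionals*

The sharp exponent depends on the next estimate, whose constant does not involve $n$.

**Lemma 3**

*If $P$ has degree at most $D$ and $0\le j\le J$, then*

$$|\Lambda_j(P)|\le C(k,j,D)\,\Delta^{j/2}\|P\|_\infty.$$

**Proof**

The case $j=0$ is immediate.

*Partial derivatives.* Let $P_v=\partial P/\partial\sigma_v$. Fix a corner $\sigma$ and multiply its coordinates in a set $W$ by a parameter in $[-1,1]$. The multilinear expansion of $P$ stays bounded by $\|P\|_\infty$, so (F1) gives $|\sum_{v\in W}\sigma_vP_v(\sigma)|\le D^2\|P\|_\infty$. Treating positive and negative terms separately yields $\sum_v|P_v(\sigma)|\le2D^2\|P\|_\infty$. By (F2),

$$\sum_v\Big(\sum_{F\ni v}\hat P(F)^2\Big)^{1/2}=\sum_v\|P_v\|_2\le2D^2e^D\|P\|_\infty.\tag{5}$$

*Connected sets.* Regard two clauses as adjacent if they share a vertex. For $1\le i\le J$, a given vertex is covered by at most $(33K^2i\Delta)^i$ connected sets of $i$ clauses. To see this, add the clauses one at a time, each through the given vertex or one already covered.

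The boundaries of these sets are nonempty and distinct. Group the sets by a vertex of their boundary, and apply the Cauchy–Schwarz inequality and (5):

$$\sum_{\mathcal T\text{ connected},\ |\mathcal T|=i}|\hat P(\partial\mathcal T)|\le(33K^2i\Delta)^{i/2}\,2D^2e^D\|P\|_\infty.\tag{6}$$

*General sets.* Fix positive integers with $j_1+\dots+j_c=j$, and color the vertices independently and uniformly with $c$ colors. Put

$$\mu_\ell(\sigma)=\sum_{\mathcal T}c^{v(\mathcal T)}b_{\mathcal T}\sigma_{\partial\mathcal T}.$$

Here $\mathcal T$ ranges over the connected sets of $j_\ell$ clauses whose vertices all have color $\ell$, and $v(\mathcal T)\le Kj_\ell$ counts these vertices.

The average of $\mu_1\cdots\mu_c$ over colorings is the sum of $\prod_\ell b_{\mathcal T_\ell}\sigma_{\partial\mathcal T_\ell}$ over all ordered, vertex-disjoint connected sets of the prescribed sizes. Each set of clauses splits uniquely into components, so

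$$\Lambda_j(P)=\sum_{c=1}^j\frac1{c!}\sum_{j_1+\dots+j_c=j}\mathbb E_{\rm colors}\,\mathbb E_\sigma[P\mu_1\cdots\mu_c].$$

For a fixed coloring, the $\mu_\ell$ involve disjoint variables. Average $P\mu_1$ over the variables of color 1. The result has degree at most $D$ in the other variables. By (6), applied with those variables frozen, its supremum is at most $C(k,j,D)\Delta^{j_1/2}\|P\|_\infty$. Repeating this for each color proves the claim. □

## 4. Lower Bounds for Wide Layers

### 4.1. *The generator and its test points*

Set $\rho_k=1/(12C_0)$. Given $d\ge1$, $0<\beta\le k$, $\eta$ and $p\ge q$, choose

$$n=\lfloor q/K\rfloor,\qquad J=\lceil2d/\beta\rceil,\qquad\Delta=\lceil(32C_0J/\eta)^2\rceil,\qquad\gamma=4C_0\sqrt\Delta.\tag{7}$$

Assume (2), and take the family given by Lemma 1. Regard $\mathbf A$ as a $p\times p$ matrix. Write $\mathbf A[\mathbf M]$ for its value at $\sigma_v=M_{vv}$, $2n<v\le Kn$, and define

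$$\mathbf B(\mathbf M)\stackrel{\rm def}{=}\gamma^{-1}\big(\mathbf A[\mathbf M]-\mathbf A[\mathbf M]^T\big).\tag{8}$$

This is homogeneous of degree $k$. By (c), its norm is at most $1/4$ when $\|\mathbf M\|\le1$, so $\mathbf B\in\mathcal B_k$.

Let $\mathbf O$ be an orthogonal $n\times n$ matrix whose first column has all entries $n^{-1/2}$. For $\sigma\in\{\pm1\}^V$ put $\mathbf D_i=\mathrm{diag}(\sigma_v:v\in V_i)$. The *test point* $\mathbf M(\sigma)\in\mathrm{St}(p,q)$ consists of the first $q$ columns of

$$\mathrm{diag}(\mathbf D_1\mathbf O,\ \mathbf I_n,\ \mathbf D_3,\dots,\mathbf D_K,\ \mathbf I_{p-Kn}).$$

It is affine in $\sigma$ and does not involve the variables in $V_2$. For an algorithm $\Phi$, let $\mathbf f(\sigma)$ be the first column of $\Phi(\mathbf M(\sigma))$ and put $P=|\mathbf f|^2-1$. Then $\|P\|_\infty\le\delta(\Phi)$.

**Lemma 4**

*Under (2) and (7), every $\rho_k$-accurate algorithm of degree at most $d$ for the generator (8) satisfies $\sum_{j=0}^J|\Lambda_j(P)|\ge2$.*

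**Proof**

At a test point, the first neuron has velocity

$$\mathbf v=\mathbf B\mathbf m_1=\frac1{\gamma\sqrt n}\sum_{S\in\mathcal E}b_S\,\sigma_{S\setminus\{S_2\}}\,\mathbf e_{S_2}.$$

The clauses are distinct, so $\nu^2\stackrel{\rm def}{=}\mathbb E|\mathbf v|^2=|\mathcal E|/(\gamma^2n)\ge1/(32C_0^2)$. In particular $\rho_k\le\nu/2$. Since $\mathbf m_1^T\mathbf v=0$, condition (1) gives

$$\mathbb E[\mathbf f^T\mathbf v]\ge\eta\nu^2-\rho_k\eta\nu\ge\eta\nu^2/2.$$

Introduce the unit vector $\mathbf y=n^{-1/2}\sum_{v\in V_2}\sigma_v\mathbf e_v$, and put $g=\mathbf y^T\mathbf f$. Averaging over the variables in $V_2$ shows that

$$\Lambda_1(g)=\mathbb E\Big[g\sum_Sb_S\sigma_S\Big]=\gamma\,\mathbb E[\mathbf f^T\mathbf v]\ge\frac{\eta\sqrt\Delta}{16C_0}\ge2J.$$

The polynomial $t\mapsto L_t(g)$ has degree at most $J$ and derivative $\Lambda_1(g)$ at zero. By (F1), $|L_t(g)|\ge2$ for some $t\in[-1,1]$. Lemma 2, applied to the entries of $\mathbf f\pm\mathbf y$, gives

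$$0\le L_t(|\mathbf f\pm\mathbf y|^2)=2+L_t(P)\pm2L_t(g).$$

Hence $L_t(P)\ge2$, which implies the claim. □

### 4.2. *The order barrier*

**Theorem 2**

*Let $d>k\ge1$ and $r=\lfloor(d-1)/k\rfloor$. There are $c_1,C_1>0$, depending only on $k$ and $d$, such that the following holds. If*

$$p\ge q\ge C_1\eta^{-4\lceil2d/k\rceil},$$

*then there is $\mathbf B\in\mathcal B_k$ for which every $\rho_k$-accurate algorithm of degree at most $d$ has*

$$\delta(\Phi)\ge c_1\eta^{2r}.$$

**Proof**

Take $\beta=k$ in (7). Then $\theta=e2^K\Delta$ and $\Delta\le C(k,d)\eta^{-2}$. The sum in (2) is at most $4J^2\theta^{2J}$, so the hypothesis on $q$ ensures (2) when $C_1$ is large.

The function $P$ has degree at most $2d$. Suppose that $\hat P(\partial\mathcal C)\ne0$ with $1\le j=|\mathcal C|\le J$. Property (b) gives $kj<2d$. Also, $P$ does not involve the variables in $V_2$, so each vertex of $V_2$ lies in an even number of clauses of $\mathcal C$. Each clause has exactly one such vertex, hence $j$ is even. It follows that $j\le2r$.

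Lemmas 3 and 4 now yield

$$2\le\sum_{j\le2r}|\Lambda_j(P)|\le C(k,d)\,\Delta^r\delta(\Phi)\le C'(k,d)\,\eta^{-2r}\delta(\Phi).\qquad\square$$

For $\eta\le\rho_k/3$, the algorithm of Theorem 1 is $\rho_k$-accurate. Thus, for these steps and the widths in Theorem 2,

$$c_1\eta^{2r}\ \le\ \sup_{\mathbf B\in\mathcal B_k}\ \inf_{\substack{\deg\Phi\le d\\ \Phi\ \rho_k\text{-accurate}}}\delta(\Phi)\ \le\ \eta^{2r}.$$

### 4.3. *The degree of exact algorithms*

To exclude a zero defect, a width polynomial in $d$ and $1/\eta$ is enough.

**Theorem 3**

*There is $c>0$, depending only on $k$, such that the following holds. If $p\ge q\ge2$ and*

$$1\le d\le c\,\frac{(\eta^4q^k)^{1/(k+4)}}{\log q},$$

*then some $\mathbf B\in\mathcal B_k$ admits no exact $\rho_k$-accurate algorithm of degree at most $d$.*

**Proof**

For small $c$, the hypothesis forces $n\ge64$. Take $\beta=1/\log n$ in (7). Then $J\le3c(\eta^4q^k)^{1/(k+4)}$, so $2J\le n$ for small $c$. Since $(2J/n)^{-\beta/2}\le\sqrt e$, we also have

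$$\theta\le C\,J^{(k+4)/2}\eta^{-2}q^{-k/2}\le C(3c)^{(k+4)/2}\le\tfrac12.$$

The sum in (2) is then at most $2\le n/32$. Lemma 4 applies and shows that $P$ is not identically zero. □

### 4.4. *Gradient-based learning*

The Douglas–Kung rule for a criterion $U$, Eq. (47) of Ref. 10, has generator $\mathbf B_U=\mathbf M(\nabla U)^T-(\nabla U)\mathbf M^T$.

**Theorem 4**

*In Theorems 2 and 3, the generator may be replaced by some $\mathbf B_U\in\mathcal B_{k+2}$, where $U$ is a homogeneous criterion of degree $k+2$.*

**Proof**

Take $U(\mathbf M)=-\gamma^{-1}\mathbf m_1^T\mathbf A[\mathbf M]\mathbf m_1$, and let $\|\mathbf M\|\le1$. The gradient is the sum of two matrices. One is supported on the first column, which equals $-\gamma^{-1}(\mathbf A+\mathbf A^T)\mathbf m_1$ and has norm at most $1/4$. The other is diagonal. Its entries have modulus at most $1/4$, because $U$ is affine in each relevant $M_{vv}$ and bounded by $1/4$ as that variable ranges over $[-1,1]$. Thus $\|\nabla U\|\le1/2$ and $\mathbf B_U\in\mathcal B_{k+2}$.

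At a test point, $\mathbf m_1$ vanishes on $V_2$. The diagonal part therefore vanishes, and the first column of $\nabla U$ is $-\mathbf v$. Hence $\mathbf B_U=\mathbf v\wedge\mathbf m_1$ and $\mathbf B_U\mathbf m_1=\mathbf v$. This is the only property of the generator used in Lemma 4. □

For $k=2$ we obtain quartic criteria whose exact $\rho_2$-accurate algorithms need degree at least of order $(\eta^2q)^{1/3}/\log q$.

## 5. Exact Division-Free Implementations

### 5.1. *Layers of fixed size*

The next result shows that a hypothesis on width cannot be dropped from the lower bounds. Its proof multiplies polynomial rotations, an idea used for loops in Ref. 15 and for spheres in Ref. 19. What matters here is the polynomial bound on the degree.

**Theorem 5**

*Let $p\ge3$, and let $\mathbf B\in\mathcal B_k$ satisfy $\mathbf B(-\mathbf M)=\mathbf B(\mathbf M)$. For every $\eta\in(0,1]$ there is an exact $\eta$-accurate algorithm of degree at most $Cp^{6k+6}$.*

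**Proof**

Call an operation on skew-symmetric matrix functions *elementary* if it has the form $\mathbf Z\mapsto\sum c_\nu\mathbf G_\nu\mathbf Z\mathbf G_\nu^T$, with polynomial maps $\mathbf G_\nu:\mathrm{St}(p,q)\to\mathrm O(p)$. The number of terms, their degrees and the $|c_\nu|$ must be bounded by absolute constants. Put $\mathcal L_{\mathbf H}(\mathbf Z)=\mathbf H\mathbf Z+\mathbf Z\mathbf H^T$.

If $\mathbf u$ is a unit vector affine in $\mathbf M$ and $\mathbf R=\mathbf I-2\mathbf u\mathbf u^T$, then

$$\mathcal L_{\mathbf u\mathbf u^T}(\mathbf Z)=\tfrac12(\mathbf Z-\mathbf R\mathbf Z\mathbf R)\tag{9}$$

is elementary. Taking $\mathbf u=(\mathbf m_a\pm\mathbf m_b)/\sqrt2$, $a\ne b$, shows the same for $\mathcal L_{\mathbf S}$ with $\mathbf S=\mathbf m_a\mathbf m_b^T+\mathbf m_b\mathbf m_a^T$. Moreover,

$$2\mathbf m_a\mathbf m_b^T=\mathbf S+[\mathbf m_a\mathbf m_a^T,\mathbf S],\qquad\mathcal L_{[\mathbf H,\mathbf H']}=[\mathcal L_{\mathbf H},\mathcal L_{\mathbf H'}].$$

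So $\mathcal L_{\mathbf H}$ is elementary for every $\mathbf H=\mathbf m_a\mathbf m_b^T$, including $a=b$.

Write $\mathbf E_{ij}=\mathbf e_i\wedge\mathbf e_j$. The operation $\mathcal L_{\mathbf e_i\mathbf e_i^T}\mathcal L_{\mathbf e_j\mathbf e_j^T}$ extracts $Z_{ij}\mathbf E_{ij}$, and a permutation moves this entry to any off-diagonal position. For distinct $i,j,l$, the matrix $\mathcal L_{\mathbf H}(\mathbf E_{jl})$ has entry $H_{ij}$ at $(i,l)$ and entry $H_{jj}+H_{ll}$ at $(j,l)$. Since $p\ge3$, three entries of the second kind determine a diagonal entry of $\mathbf H$.

Consequently, for each quadratic monomial $M_{ia}M_{jb}$, an elementary operation sends $\phi\mathbf E_{12}$ to $M_{ia}M_{jb}\,\phi\mathbf E_{12}$ for all scalar functions $\phi$.

The entries of $\mathbf B$ contain at most $Cp^{2k+2}$ monomials, all of even degree. Their coefficients are bounded by $C$. Indeed, restrict $\mathbf B$ to any $k$ or fewer variables in $[-1/k,1/k]$ and use the equivalence of norms on polynomials. Building each monomial by at most $k/2$ multiplications gives, on $\mathrm{St}(p,q)$,

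$$\mathbf B=\sum_{\nu=1}^N\mathbf G_\nu\mathbf X_\nu\mathbf G_\nu^T,\qquad N\le Cp^{2k+2}.$$

Here the $\mathbf G_\nu$ are orthogonal of degree at most $C$, and the $\mathbf X_\nu$ are constant and skew-symmetric, of norm at most $C$.

Let $L=1+\lfloor(\sum\|\mathbf X_\nu\|)^2\rfloor$ and define

$$\Phi(\mathbf M)=\Big(\prod_{\nu=1}^N\mathbf G_\nu e^{\eta\mathbf X_\nu/L}\mathbf G_\nu^T\Big)^L\mathbf M.$$

The exponentials are constants, so $\Phi$ is polynomial of degree at most $CNL+1\le Cp^{6k+6}$. Every factor is orthogonal, so $\Phi$ is exact. By (F5), it is within $\eta^2/2$ of $e^{\eta\mathbf B}\mathbf M$, which is within $\eta^2/2$ of $\mathbf M+\eta\mathbf B\mathbf M$. □

### 5.2. *A case-study on Oja's subspace rule*

Particular generators escape the barrier at arbitrarily large widths. For a unit-norm sample $\mathbf x$, Oja's subspace rule has generator $\mathbf B=\mathbf x\wedge\mathbf P\mathbf x$, where $\mathbf P=\mathbf M\mathbf M^T$. The following construction is related to the products of rotations in double-bracket quantum algorithms [12].

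Let $q$ be even and fix a skew-symmetric $\boldsymbol\Omega$ with $\boldsymbol\Omega^2=-\mathbf I_q$. Put $\mathbf Z=\mathbf M\boldsymbol\Omega\mathbf M^T$ and $\mathbf R=\mathbf I-2\mathbf x\mathbf x^T$. On the manifold,

$$\mathbf T_\phi\stackrel{\rm def}{=}\mathbf I+(\cos\phi-1)\mathbf P+\sin\phi\,\mathbf Z=e^{\phi\mathbf Z}.$$

With $\mathbf G=\mathbf T_{\pi/2}$, Eq. (9) gives

$$\mathbf G^T\mathbf R\mathbf Z\mathbf R\mathbf G=\mathbf Z-2\mathbf P\mathbf x\wedge(\mathbf x-\mathbf Z\mathbf x),\qquad\mathbf G\mathbf R\mathbf Z\mathbf R\mathbf G^T=\mathbf Z+2\mathbf P\mathbf x\wedge(\mathbf x+\mathbf Z\mathbf x).$$

These matrices have norm one, and their difference is $4\mathbf B$. Multiplying their exponentials, with parameters $\eta/4$ and $-\eta/4$, yields

$$\Phi(\mathbf M)=\mathbf T_{-\pi/2}\,\mathbf R\,\mathbf T_{\eta/4}\,\mathbf R\,\mathbf T_\pi\,\mathbf R\,\mathbf T_{-\eta/4}\,\mathbf R\,\mathbf M\boldsymbol\Omega^T.$$

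This algorithm is exact and has degree at most nine in $\mathbf M$. By (F5), it is within $\eta^2/8$ of $e^{\eta\mathbf B}\mathbf M$. It is polynomial in the sample too, and its trigonometric coefficients depend only on $\eta$.

## 6. Conclusions

With a generator of degree $k$ and an update of degree $d>k$, the best order of orthonormality that accurate algorithms can guarantee uniformly in the width is exactly $2\lfloor(d-1)/k\rfloor$. Changing the coefficients of the truncated series attains it. For even generators on square layers, at a fixed small step, the worst-case degree needed for exactness lies between two positive powers of the width.

The lower bounds concern algebraic degree and columns of fixed length. Their generators are obtained probabilistically and depend on $d$ and $\eta$. Three questions remain open:

- For gradient rules with criteria of degree $K\ge3$, and $d>K$, Theorems 1 and 4 only place the best order between $2\lfloor(d-1)/K\rfloor$ and $2\lfloor(d-1)/(K-2)\rfloor$.
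- The powers of the width in Theorems 3 and 5 do not match.
- The proof uses many neurons, and does not decide whether the barrier holds for one neuron with many inputs.
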